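# Conditional lower bounds for univariate clustering and for bisection of interval graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clique partitioning asks for a partition of $N$ entities into $M$ clusters with the smallest sum of within-cluster dissimilarities. It is polynomial for points on a line with the Euclidean distance. Suppose this distance is capped, or replaced by a 0–1 threshold. We show that, for every fixed $M\ge3$, there is then no polynomial algorithm unless FPT = W[1], and that $N^{\Omega(\log N/\log\log N)}$ time is needed under the Exponential Time Hypothesis (ETH). For the threshold problem we give an $N^{O(\log^2N)}$ algorithm, so under ETH it is neither polynomial nor NP-hard. If the entities are intervals, dissimilar when disjoint, two clusters suffice for hardness. In particular, Minimum Bisection of interval graphs has no polynomial algorithm unless FPT = W[1], and needs $N^{\Omega(\log N)}$ time under ETH.

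*Keywords:* Clustering; Clique partitioning; Minimum bisection; Interval graph; Quasi-polynomial algorithm

## 1. Introduction

Consider $N$ entities $O_1,\dots,O_N$ with nonnegative symmetric dissimilarities $d_{k\ell}$. For a set $C$ of entities, write $d(C)$ for the sum of $d_{k\ell}$ over the unordered pairs in $C$. The *clique partitioning* problem is to minimize

$$F(C_1,\dots,C_M)=\sum_{j=1}^M d(C_j)$$

over the partitions into $M$ clusters. Splitting a cluster cannot increase $F$, so we may allow empty clusters.

For points $x_1,\dots,x_N$ on a line and $d_{k\ell}=|x_k-x_\ell|$, Boros and Hammer [5] proved that optimal partitions are *nested*: of any two clusters, one avoids the convex hull of the other. Hansen, Jaumard and Simeone [11] deduced an $O(N^5M^2)$ algorithm, and a linear one for $M=2$. Karpinski, Lingas and Sledneu [13] gave polynomial algorithms for cuts and bisections in tree metrics.

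One may ask whether this tractability comes from the data being univariate, or from the particular dissimilarity. We study three other natural univariate dissimilarities. The first two concern points, and depend on a positive integer $Q$ given in the input.

- The *capped* dissimilarity is $d_{k\ell}=\min(|x_k-x_\ell|,Q)$.
- The *threshold* dissimilarity is $1$ if $|x_k-x_\ell|\ge Q$, and $0$ otherwise.
- The *overlap* dissimilarity of two closed intervals is $1$ if they are disjoint, and $0$ otherwise.

Nestedness is lost at once.

**Example 1.** Take $N=10$, $M=2$, $Q=1$, and the points $1,2,3,4$ with multiplicities $1,2,4,3$. For the capped or the threshold dissimilarity, the only optimal partition groups the entities at $1$ and $3$ against those at $2$ and $4$. Its value is $10$.

In the two 0–1 cases, the pairs with $d_{k\ell}=0$ form a graph $G$, which is a unit interval graph or an interval graph respectively. If $G$ has $e$ edges, then

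$$F=\sum_{j=1}^M\binom{|C_j|}{2}-e+\operatorname{cut}(C_1,\dots,C_M),\tag{1}$$

where $\operatorname{cut}$ counts the edges between different clusters. Minimizing the cut over partitions into $M$ equal parts is the *Minimum $M$-section* problem, called *Minimum Bisection* when $M=2$.

Minimum Bisection is NP-hard in general [10] and on unit disk graphs [8]. Maximum Cut is NP-hard on interval graphs [2], whereas our case $M=2$ is Maximum Cut on their complements. The related densest $k$-subgraph problem for interval graphs goes back to Corneil and Perl [6], and is still listed as open in [3]. We know of no earlier hardness result for Minimum $M$-section of interval graphs with $M$ fixed.

The main purpose of this paper is to rule out polynomial algorithms for these clique partitioning and $M$-section problems, assuming either FPT $\ne$ W[1] or ETH. Section 2 introduces the problem from which we reduce. Section 3 treats intervals with $M=2$, where ETH gives the bound $N^{\Omega(\log N)}$. Section 4 treats points with fixed $M\ge3$, where it gives $N^{\Omega(\log N/\log\log N)}$. Section 5 provides an $N^{O(\log^2N)}$ algorithm for the threshold dissimilarity and fixed $M$. We have not settled whether the capped and threshold problems are polynomial for $M=2$.

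All lower bounds apply already to computing the optimal value. By the next observation, it is enough to prove them for clique partitioning.

**Proposition 2.** *For the overlap (respectively threshold) dissimilarity, the optimal value of $F$ can be obtained from at most $(N+1)^M$ Minimum $M$-section problems on interval (respectively unit interval) graphs with $M(N+1)^2$ vertices.*

**Proof.** By (1), it suffices to minimize the cut for each vector $(n_1,\dots,n_M)$ of cluster sizes. Add to $G$ disjoint cliques with $(N+1)^2-n_j$ vertices, $j=1,\dots,M$. Splitting one of them cuts more than $N^2$ edges, and no part of an $M$-section can hold two of them. A minimum $M$-section therefore puts one in each part, and induces on $G$ a minimum cut with the given sizes. □

## 2. An auxiliary problem

An instance of *Zero Sum* consists of $K$ lists of $n$ vectors $v_i(z)\in\mathbb Z^K$, with entries of absolute value at most $n$. The question is whether one can choose indices $z_1,\dots,z_K$ with $\sum_i v_i(z_i)=0$. Below, $|v|$ denotes the Euclidean norm.

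We use two known facts.

- Multicoloured Clique, which asks for a clique with one vertex in each of $k$ given classes, is W[1]-hard with parameter $k$ [9].
- Under ETH there is $\delta>0$ such that 3-SAT with $m$ clauses cannot be solved in $O(2^{\delta m})$ time [12].

The following reductions are standard; compare [1,15].

**Proposition 3.** (i) *Unless FPT = W[1], Zero Sum has no algorithm with running time $g(K)n^{O(1)}$, $g$ computable.*

(ii) *For $1\le K\le m$, a 3-SAT formula with $m$ clauses can be transformed, in time $2^{O(m/K)}m^{O(1)}$, into an equivalent instance of Zero Sum with $n=2^{O(m/K)}$.*

**Proof.** (i) Number the vertices, and use one coordinate for each ordered pair of distinct classes. In the list of class $i$, vertex $x$ has entry $x$ in every coordinate $(i,j)$. In the list of the pair $\{i,j\}$, an edge $xy$ with $x$ in class $i$ has entry $-x$ in coordinate $(i,j)$ and $-y$ in coordinate $(j,i)$. Other entries are zero. Zero sums correspond to multicoloured cliques. Padding with zeros and repeated vectors gives the required format, with $K\le k^2$.

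(ii) Write each clause as $\ell_1+\ell_2+\ell_3+y+y'-3=0$, where $y,y'$ are new 0–1 variables. The left-hand side always lies in $[-3,2]$. Divide the equations evenly into $K$ groups, and add those of each group with coefficients $1,4,4^2,\dots$. This gives $K$ equations equivalent to the original ones. Divide the variables evenly into $K$ groups as well. For each group, list the contributions of all its assignments to the $K$ equations. Add the constant terms to the vectors of the first list. □

## 3. The case $M=2$

We first express Zero Sum as a cut problem on a few chains of bits. A *chain* $i$ consists of the *marks* $(i,0),(i,1),\dots,(i,n)$. A choice $z_i\in\{1,\dots,n\}$ gives the mark $(i,z)$ the bit $1$ if $z\ge z_i$, and the bit $0$ otherwise. A *link* is a pair of distinct marks, and links may be repeated. Let $\chi$ be the number of links whose two marks have different bits.

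**Proposition 4.** *From an instance of Zero Sum one can construct in polynomial time $2K$ chains, a family of links and an integer $\chi_0$ such that*

$$\max\chi=\chi_0-\min\Big|\sum_i v_i(z_i)\Big|^2 .$$

**Proof.** Take one chain for each list. Let $\sigma_u$ be $1$ or $-1$ according as mark $u$ has bit $1$ or $0$. Then

$$2v_i(z_i)=\sum_{z=1}^n v_i(z)\,(\sigma_{(i,z)}-\sigma_{(i,z-1)}),$$

so $2\sum_iv_i(z_i)=\sum_u\sigma_ua_u$ for integer vectors $a_u$ with entries of absolute value at most $2n$. Put $J_{uu'}=a_u\cdot a_{u'}$. Squaring gives

$$\Big|\sum_iv_i(z_i)\Big|^2=\text{constant}-\sum_{\{u,u'\}:\ \sigma_u\ne\sigma_{u'}}J_{uu'}.\tag{2}$$

To deal with negative coefficients, add a second chain $\bar\imath$ for each $i$, and call $\bar u=(\bar\imath,n-z)$ the mirror of $u=(i,z)$. The choice $z_{\bar\imath}=n+1-z_i$ gives every mark and its mirror different bits.

For each pair $\{u,u'\}$ of original marks, take $J_{uu'}$ links $\{u,u'\}$ if $J_{uu'}>0$, and $|J_{uu'}|$ links $\{u,\bar u'\}$ if $J_{uu'}<0$. Let $m_0$ be the number of links so far. Add $m_0+1$ links between each original mark and its mirror. An optimal choice gives all these last pairs different bits. For such choices, $\chi$ differs by a known constant from the sum on the right of (2). □

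Let $k=2K$ be the number of chains and $m$ the number of links. We represent chains by point intervals and links by long intervals. Long intervals also join the gadgets in [2]; here the gadgets are controlled through the cluster sizes.

A *pile* is a set of entities at a single point. Place piles at distinct points in a row, chain after chain. The piles of chain $i$ are, from left to right,

$$S_{i1},\ P,\ S_{i2},\ P,\ \dots,\ S_{in},\ P,\ P',\ P'.$$

We call the $S_{iz}$ *selectable*, the piles $P$ *positive* and the piles $P'$ *negative*. There are $B=k(2n+2)$ piles in the row. Put the mark $(i,0)$ just before $S_{i1}$, and the mark $(i,z)$ just after the positive pile that follows $S_{iz}$. Each link becomes one entity, namely the interval between its two marks.

A set $X$ of piles in the row is *regular* if it consists of all positive piles and exactly one pile $S_{iz_i}$ from each chain. Count the piles of a regular set as $+1$ and the others as $-1$. Each complete chain then sums to zero, and hence

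$$\text{the signed number of piles to the left of a mark is twice its bit.}\tag{3}$$

Regularity can be enforced with numbers of only $O(k)$ bits. Give each pile a *code*:

$$c(P)=0,\qquad c(S_{iz})=2^k+2^{i-1},\qquad c(P')=(k+1)2^k.$$

Write $c(X)$ for the sum of the codes in $X$, and put $c^*=(k+1)2^k-1$. Preventing carries by counting the summands is a familiar device in reductions to Subset Sum; see [7].

**Proposition 5.** *$X$ is regular if and only if $|X|=B/2$ and $c(X)=c^*$.*

**Proof.** Necessity is immediate. Conversely, if $c(X)=c^*$, then $X$ has no negative pile and at most $k$ selectable ones. The terms $2^{i-1}$ of the selectable ones add up to $2^k-1$ modulo $2^k$, so their sum has at least $k$ binary digits equal to one. A sum of $t$ powers of two has at most $t$ such digits, and fewer if two of the powers coincide. Thus $X$ has exactly one selectable pile in each chain. As $|X|=k(n+1)$, it contains all positive piles. □

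Let $C$ be the sum of all codes, so that $C\ge B$ and $C\ge c^*$. Set

$$p=100\,mC,\qquad R=p^2,\qquad U=p^3 .$$

A pile with code $c$ receives $U+Rc$ entities. The row then holds $W=BU+RC\le2BU$ entities, and a regular set holds $W^*=BU/2+Rc^*$ of them. Finally, add two *anchors*: piles of $3W-W^*$ and $2W+W^*$ entities, disjoint from each other and from everything else. The number of entities is

$$N=6W+m=2^{O(K)}n^{O(1)}.\tag{4}$$

**Theorem 6.** *Unless FPT = W[1], there is no polynomial algorithm for clique partitioning with the overlap dissimilarity and $M=2$, nor for Minimum Bisection of interval graphs. Under ETH there is $\varepsilon>0$ such that neither problem can be solved in $O(N^{\varepsilon\log N})$ time.*

**Proof.** By (1), $F$ differs by a known constant from

$$\Psi=\operatorname{cut}(C_1,C_2)+(|C_1|-N/2)^2 .$$

Let $\nu$ be the number of pairs formed by a link and a pile inside it. By (3), $\nu$ is even. We claim that

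$$\lfloor\min\Psi/U\rfloor=\nu/2-\max\chi.\tag{5}$$

Suppose first that $C_1$ contains the first anchor and a regular set, and that $C_2$ contains all other piles. Each cluster then has $3W$ entities besides the links. Consider a link containing $r$ piles. By (3), these piles divide evenly between the clusters if its two bits agree, and as $r/2-1$ against $r/2+1$ otherwise. Hence, wherever the links are assigned,

$$\operatorname{cut}\ge U(\nu/2-\chi).\tag{6}$$

Assigning each link to a cluster that holds at least half of its piles gives

$$\Psi\le U(\nu/2-\chi)+mRC+m^2<U(\nu/2-\chi+1).\tag{7}$$

Here $m^2$ bounds the edges between links together with the imbalance term.

Now take an optimal partition. By (7), it has $\Psi\le 3mBU$, so

$$\big||C_1|-N/2\big|\le\sqrt{3mBU}<R/5 .$$

In every pile, anchors included, move the minority entities to the cluster of the majority, breaking ties arbitrarily. Each moved entity accounts for at least $U/2$ cut edges inside its pile, and has at most $m$ neighbours outside it. So at most $6mB$ entities move, and the cut does not increase.

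After these moves, the number of pile entities in each cluster differs from $3W$ by at most $R/5+6mB+m/2<R$. The anchors hold $5W$ entities together, so they are in different clusters. Let $X$ be the set of piles of the row that lie with the first anchor. Then

$$\big|\,U(|X|-B/2)+R(c(X)-c^*)\,\big|<R .$$

The expression inside the bars is a multiple of $R$, hence zero. Since $|c(X)-c^*|\le C<U/R$, both its terms vanish. By Proposition 5, $X$ is regular, so (6) applies and $\min\Psi\ge U(\nu/2-\max\chi)$. Together with (7), this proves (5).

By (5) and Proposition 4, the optimal value decides Zero Sum. By (4), a polynomial algorithm would do so in time $2^{O(K)}n^{O(1)}$, and Proposition 3(i) applies.

For a formula with $s$ clauses, use Proposition 3(ii) with $K=\lceil\sqrt s\,\rceil$. Then $N=2^{O(\sqrt s)}$, and $N^{\varepsilon\log N}=2^{O(\varepsilon s)}$, which contradicts ETH for small $\varepsilon$. Proposition 2 transfers both conclusions to Minimum Bisection. □

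Control through pile sizes also shows that two clusters are hard for points, if an arbitrary monotone function of the distance is allowed.

**Proposition 7.** *For $M=2$, points on a line and $d_{k\ell}=f(|x_k-x_\ell|)$, where the nondecreasing function $f$ is given by a table, clique partitioning is strongly NP-hard.*

**Proof.** We reduce from Maximum Cut [10]. After doubling the number of vertices by adding isolated ones, the graph has an even number $n$ of vertices, and some maximum cut is a bisection. Let $(a_{ij})$ be its adjacency matrix, modified by $a_{ii}=-n^2$. Consider the minimum of $\sum a_{ij}\sigma_i\tau_j$ over $\sigma,\tau\in\{\pm1\}^n$ with $\sum\sigma_i=\sum\tau_j=0$. It is attained with $\sigma=\tau$, and so determines the maximum cut.

Put a pile of $n+1$ entities at each $x_i=i$, and a pile of $n+2$ entities at each $y_j=n^2+n+nj$. The differences $y_j-x_i$ are distinct and exceed $n^2$, while all other distances are below $n^2$. Define

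$$f(0)=0,\qquad f(t)=D\quad(1\le t\le n^2),\qquad f(t)=D+2n^2t+a(t)\quad(t>n^2),$$

where $a(y_j-x_i)=a_{ij}$ and $a(t)=0$ for other $t$. This function is nondecreasing on the integers.

Describe a bipartition by signs $s_k=\pm1$. Up to a constant, $F=\frac12\sum_{k<\ell}s_ks_\ell d_{k\ell}$. The coefficient of $D$ is

$$\frac14\Big(\sum_ks_k\Big)^2-\frac14\sum_{\text{piles}}\Big(\sum_{k\in\text{pile}}s_k\Big)^2 .$$

If $D$ is a sufficiently large polynomial in $n$, an optimal bipartition is therefore balanced and splits no pile. The signs of the piles then satisfy $(n+1)\sum\sigma_i+(n+2)\sum\tau_j=0$. By divisibility, both sums vanish. So the terms $2n^2(y_j-x_i)$ cancel, and what remains is $\frac12(n+1)(n+2)\sum a_{ij}\sigma_i\tau_j$. □

## 4. The case $M\ge3$

We now consider integer points, with the capped or the threshold dissimilarity. Throughout this section $Q$ is odd. Let $\omega=Q$ in the capped case and $\omega=1$ in the threshold case. The *similarity* of two entities at distance $t$ is $w(t)=\omega-d$, where $d$ is their dissimilarity. Thus $w(0)=\omega$, and $w(t)>0$ exactly when $t<Q$.

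We pass through a *labelling problem*. Each entity has an integer *profit* for each label $1,\dots,M$. One assigns labels so as to maximize $\Phi$, the total profit plus the total similarity of the pairs with equal labels. The *size* of an instance is the sum of $N$, $Q$ and the largest absolute values of a coordinate and of a profit. A label can be forbidden to an entity by a negative profit of polynomial size.

Long links are no longer available. Distant choices will interact through a medium of entities labelled 2 or 3, which responds linearly to them. The remaining label serves to make the choices.

Fix an instance of Zero Sum, with lists now indexed by $0,\dots,n-1$, and let $Q=4K+1$. The *sites* are the points $4Kj+a$, where $1\le j\le3K$ and $1\le a\le K$. Those with the same $j$ form *layer* $j$.

Let $A$ be the matrix of similarities between sites, with diagonal entries $\omega$. It is block tridiagonal. The block $L$ between layers $j$ and $j+1$ is lower triangular: for $a'\le a$, its entry $L_{aa'}$ is $1$ in the threshold case and $a-a'+1$ in the capped case. So $L^{-1}$ takes first or second differences, and $\|L^{-1}\|_\infty\le4$. Put

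$$\kappa=3KQ+1,\qquad H=\kappa I-A .$$

The row sums of $A$ are at most $\kappa-1$. Hence $H$ is positive definite and $\|H^{-1}\|_\infty\le1$.

**Proposition 8.** *For each $i\le K$ and $v\in\mathbb Z^K$ one can compute in polynomial time rational vectors $g_i(v)$ and $Z_i(v)$, indexed by the sites, such that:*

(i) *$g_i(v)$ vanishes outside layers $3i-2$ and $3i-1$, and $Ag_i(v)=HZ_i(v)$;*

(ii) *$Z_i(v)^{\mathsf T}HZ_{i'}(v')=-\kappa^2\,v\cdot v'$ whenever $i<i'$;*

(iii) *all entries have absolute value at most $K^{O(K)}\|v\|_\infty$.*

**Proof.** Let $\Lambda(v)$ equal $-v$ on layer 1 and satisfy $H\Lambda(v)=0$ on every layer but the last. As $L$ is invertible, these conditions determine $\Lambda(v)$ layer by layer. The largest entry so far grows by a factor of at most $8\kappa$ at each step. Let $\Pi(v)$ be the vector such that $H\Pi(v)$ equals $v$ on layer 1 and zero elsewhere.

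Let $Y_i(v)$ agree with $\Lambda(v)$ on layers up to $3i-2$, and with $\Pi(v)$ on the others. Define

$$g_i(v)=HY_i(v),\qquad Z_i(v)=AY_i(v)=\kappa Y_i(v)-g_i(v).$$

Then (iii) holds. So does (i), because $H$ is block tridiagonal and commutes with $A$.

Let $i<i'$. The vector $Y_i(v)-\Pi(v)$ is supported on layers up to $3i-2$, where $HY_{i'}(v')$ vanishes. Therefore

$$Y_i(v)^{\mathsf T}HY_{i'}(v')=(H\Pi(v))^{\mathsf T}Y_{i'}(v')=-v\cdot v'.$$

The supports of $g_i(v)$ and $g_{i'}(v')$ are separated by a whole layer, so $g_i^{\mathsf T}g_{i'}=g_i^{\mathsf T}Hg_{i'}=0$. Expanding $(\kappa Y_i-g_i)^{\mathsf T}H(\kappa Y_{i'}-g_{i'})$ gives (ii). □

**Proposition 9.** *Zero Sum reduces to a labelling problem of size $K^{O(K)}n^{O(1)}$, constructed in time polynomial in that size.*

**Proof.** Abbreviate $g_i(v_i(z))$ and $Z_i(v_i(z))$ to $g_{iz}$ and $Z_{iz}$. Choose a positive integer $B=K^{O(K)}n$ that bounds the entries of $Z=\sum_iZ_{iz_i}$ in absolute value, for every choice of indices. Set $T=6K^2B$ and $R=TB$. Let $\gamma_{iz}$ and $u_{iz}$ be obtained by rounding to nearest integers the quantities

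$$2Tg_{iz}\qquad\text{and}\qquad T^2\big(Z_{iz}^{\mathsf T}HZ_{iz}+\kappa^2|v_i(z)|^2\big).$$

We use three kinds of entities.

*The medium.* At each site $b$ put $2R$ entities, which may take only the labels 2 and 3. The $j$th has profit $-\kappa(2(j-R)-1)$ for label 2 and profit zero for label 3. Suppose $R+y_b$ of them take label 2. Their best total profit is then $-\kappa y_b^2$ plus a constant. The similarities inside the medium contribute $y^{\mathsf T}Ay$ plus a constant. So the medium contributes $-y^{\mathsf T}Hy$, where $y$ ranges over the integer vectors with $\|y\|_\infty\le R$.

*The followers.* A follower belongs to a list $i$, and has a *rank* in $\{0,\dots,n-1\}$ and a *colour*, 2 or 3. It is either *off*, with label 1, or *on*, with its colour as label.

Put $\gamma_{i,-1}=0$. At each site $b$, place $|(\gamma_{iz}-\gamma_{i,z-1})_b|$ followers of list $i$ and rank $z$. They have colour 2 if the difference is positive and colour 3 if it is negative. So that every rank occurs, add for each $i$ and $z$ one follower of each colour at the first site of layer $3i-2$. Followers of different lists have similarity zero.

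List $i$ is in *state* $z$ if its followers of rank at most $z$ are on and the others are off. In this state, its followers contribute $\gamma_{iz}^{\mathsf T}Ay$ plus an integer depending only on $i$ and $z$. By assigning a suitable profit to one follower of each rank, we make this integer equal to $-u_{iz}$.

Assume for now that each list $i$ is in some state $z_i$. Dropping a known constant,

$$\Phi=\sum_i\gamma_{iz_i}^{\mathsf T}Ay-y^{\mathsf T}Hy-\sum_iu_{iz_i}.$$

Apply Proposition 8 and complete the square. This gives

$$\Phi=-T^2\kappa^2\Big|\sum_iv_i(z_i)\Big|^2-(y-TZ)^{\mathsf T}H(y-TZ)+\eta,\tag{8}$$

where the rounding error satisfies $|\eta|\le K^2\kappa R+K/2$.

If the chosen vectors sum to zero, round $TZ$ to obtain $y$. The quadratic form in (8) is then at most $\frac32K^2\kappa$, so $\Phi\ge-3K^2\kappa R$. If they do not sum to zero, then $\Phi\le-4K^2\kappa R$ for every $y$, since $T^2=6K^2R$. Thus the maximum of $\Phi$ decides Zero Sum. It remains to force every list into a state without favouring any state.

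*The selectors.* Let $W$ be an even integer, fixed below. For each list $i$, put $2(n-1)$ piles of $W$ entities at the point $x_i^*=4K(3i-2)+2K$. There is one pile for each rank $1,\dots,n-1$ and each colour. These entities may be on or off, as followers are.

Fix $i$. For an entity $v$ of the medium or a follower, let $w_v$ be its similarity to the point $x_i^*$. It is positive for the followers of list $i$ and zero for all other followers. Selectors of different lists have similarity zero.

Put $D=2(n-1)W$, and let $p_2,p_3$ be the numbers of entities of this selector with labels 2 and 3. The similarities inside the selector contribute a constant plus

$$\omega(p_2^2+p_2p_3+p_3^2)-\omega D(p_2+p_3).$$

Give each of its entities of rank $r$ the profit $\omega D-3\omega W(r-\frac12)$ for being on. Suppose that exactly the first $a$ piles of colour 2 and the first $b$ piles of colour 3 are on. Then these similarities and profits add up, apart from the constant, to

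$$-\tfrac12\,\omega W^2(a-b)^2.\tag{9}$$

An outside entity $v$ gains from the selector $w_v(D-p_2-p_3)$ if its label is 1, and $w_vp_c$ if its label is $c\in\{2,3\}$. Call these the *cross terms*. Give each follower $v$ of list $i$ and rank $r$ the extra profit $w_v(D-(3r-1)W)$ for being on. When $p_2=p_3=zW$, switching it on changes its cross term and extra profit by a total of

$$w_vW\,(3(z-r)+1).\tag{10}$$

This is at least $W$ if $r\le z$, and at most $-W$ if $r>z$.

When $p_2=p_3=zW$ and the list is in state $z$, the cross terms and extra profits add up to $Wm(z)$. Here $m(z)$ is an integer that depends neither on $W$ nor on the labels in the medium. Give each entity in the pile of colour 2 and rank $r$ a further profit $m(r-1)-m(r)$ for being on; call it the *correction*. If the piles of rank at most $z$ are on, the others are off, and the list is in state $z$, then all terms introduced with the selector add up to a constant independent of $z$.

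Choose $\rho$ to bound two quantities, for all lists:

- the change in the cross terms and corrections when one selector entity is switched;
- the change in $\Phi$, as it was before the selectors were added, when one follower is switched.

We may take $\rho=K^{O(K)}n^{O(1)}$, independent of $W$. Fix $W>2\rho$ of the same order, and consider an optimal labelling.

The objective is strictly convex in the number of entities that are on in any one pile. So each pile is wholly on or wholly off. Exchanging a pile that is on for an off pile of the same colour and lower rank would gain at least $3\omega W^2-2\rho W>0$. Hence the piles that are on have the lowest ranks, and (9) applies. If $a\ne b$, switching $|a-b|$ piles to make them equal would gain at least

$$\tfrac12W^2(a-b)^2-\rho W|a-b|>0.$$

So $a=b=z$ for some $z$. By (10) and $W>\rho$, the list is in state $z$.

The optimal value is therefore a known constant plus the maximum of (8). All numbers used are $K^{O(K)}n^{O(1)}$. □

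We next remove the profits, by adding points whose dissimilarities imitate them.

**Proposition 10.** *Let $M$ be fixed. The optimal value of a labelling problem of size $S$ can be computed in time $S^{O(1)}$ from the optimal values of $S^{O(1)}$ clique partitioning problems of size $S^{O(1)}$, with the same type of dissimilarity.*

**Proof.** If $n_c$ entities have label $c$, the total similarity within clusters is $\omega\sum_c\binom{n_c}2-F$. Moreover,

$$\binom{n_c}{2}=\max_{0\le k\le N}\Big(kn_c-\binom{k+1}2\Big).$$

Trying every integer $k$ for every label leaves $(N+1)^M$ problems of the form

$$\text{minimize}\quad F+\sum_vh_{\ell(v)}(v),\tag{11}$$

where $\ell(v)$ is the label of $v$ and the costs $h_c(v)$ are integers of polynomial size.

Call label $c$ *uniform* if $h_c(v)$ is the same multiple of $\omega$ for all $v$. We show how to make one label $c$ uniform, with polynomial growth in size, while uniform labels stay uniform.

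First we move the entities to distinct even integers, keeping $Q$ odd. Number them $i=0,\dots,N-1$.

- In the threshold case, replace $x_i$ by $4Nx_i+2i$ and $Q$ by $4N(Q-1)+2N+1$. No dissimilarity changes.
- In the capped case, multiply the coordinates, the costs and $Q$ by $s=4N^3+1$. Add $2i$ or $2i+1$ to $x_i$ so that it is even, and round $h_c$ to even values. Every objective value is within $2N^3<s/2$ of $s$ times its former value, so the former optimum can be recovered.

Now write $Q=2r+1$. The sum $\lambda_0$ of $w(|t|)$ over the odd integers $t$ is $2r$ in the threshold case and $2r(r+1)$ in the capped case. In both cases the sum over the even integers is $\lambda_0+1$.

Regard $h_c$ as a function on the even integers, zero at unoccupied points. Let $e$ be the function on the odd integers that vanishes far to the left and satisfies

$$\sum_{y\text{ odd}}e(y)\,w(|x-y|)=-h_c(x)\qquad\text{for all even }x.$$

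Up to a shift, this is a convolution with the coefficients of

$$\frac{1-\zeta^{2r}}{1-\zeta}\qquad\text{or}\qquad\frac{2(1-\zeta^r)(1-\zeta^{r+1})}{(1-\zeta)^2},$$

respectively. The $j$th coefficient of the reciprocal power series is $O(j+1)$. It is an integer in the first case and a multiple of $\frac12$ in the second. Hence $e$ exists, is integral, and is polynomially bounded on any range of polynomial length.

Choose an odd $X$ of polynomial size with $|x_i|\le X-Q$ for all $i$. Let $\mu$ be a large multiple of $\omega$, and put $\lambda=\mu\lambda_0$. Add a *background* $\mathcal B$ consisting of $\mu+e(y)$ entities at each odd $y\in[-X,X]$, and $\lambda+\mu$ further entities at each of $\pm X$.

Let $\varphi(x)$ be the total similarity of the point $x$ to $\mathcal B$. At an old entity, $\varphi(x)=\lambda-h_c(x)$. At a background entity, $\varphi(y)\ge\lambda+\mu-E$, where $E$ is polynomially bounded and independent of $\mu$. This follows from the value $\lambda_0+1$ when $|y|\le X-Q$, and from the extra entities at $\pm X$ otherwise.

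Replace the cost of label $c$, for all entities, by $\pi=\lambda-\omega|\mathcal B|$. For any other label, give the background its common cost if that label is uniform, and zero otherwise. For every entity at a point $x$,

$$\pi+(\text{total dissimilarity of }x\text{ to }\mathcal B)=\lambda-\varphi(x).\tag{12}$$

Suppose some background entities have labels other than $c$, and relabel them all $c$. By (12) and the nonnegativity of dissimilarities, the objective changes by at most

$$-\mu+E+\omega N+h_{\max}$$

per relabelled entity. Here $N$ counts the old entities, and $h_{\max}$ bounds the old costs in absolute value. For a suitable $\mu$ of polynomial size, this is negative and all multiplicities $\mu+e(y)$ are positive. So in an optimal labelling the whole background has label $c$. By (12), an old entity then pays exactly its former cost $h_c$ for that label. The optimum has changed by a known constant, and $c$ is uniform.

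After $M$ such steps, each label $c$ has a constant cost $\omega k_c$. Delete the costs, and add $M$ piles of $J+k_c$ entities, at distance at least $Q$ from each other and from all other entities. With the rest fixed, $F$ is linear in the numbers of entities that one pile sends to the clusters. So some optimal partition splits no pile, as in [11, Proposition 4].

Two new piles in one cluster cost an amount quadratic in $J$, while separating them all gives a value linear in $J$. For a suitable $J$ of polynomial size, they therefore lie in different clusters. Naming each cluster after its pile, $F$ equals the objective (11) plus $\omega JN$, where $N$ is the number of entities before the piles were added. □

**Theorem 11.** *Fix $M\ge3$. Unless FPT = W[1], there is no polynomial algorithm for clique partitioning of points on a line with the capped or the threshold dissimilarity, nor for Minimum $M$-section of unit interval graphs. Under ETH there is $\varepsilon>0$, depending on $M$, such that none of these problems can be solved in $O(N^{\varepsilon\log N/\log\log N})$ time.*

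**Proof.** By Propositions 9 and 10, Zero Sum reduces to $K^{O(K)}n^{O(1)}$ clique partitioning problems of size $K^{O(K)}n^{O(1)}$. Proposition 3(i) gives the first assertion.

For a formula with $s$ clauses, use Proposition 3(ii) with $K=\lceil\sqrt{s/\log s}\,\rceil$. There are then $2^{O(\sqrt{s\log s})}$ instances, each with $\log N=O(\sqrt{s\log s})$. Hence $\log^2N/\log\log N=O(s)$, and a small $\varepsilon$ contradicts ETH. Proposition 2 covers Minimum $M$-section. □

## 5. A quasi-polynomial algorithm

We now take the threshold dissimilarity and any fixed $M\ge2$. By (1), it suffices to maximize the number of *inner* edges of $G$, those within clusters, for each vector of cluster sizes.

Let *window* $V_j$ consist of the entities in $[jQ,(j+1)Q)$. Each window is a clique, and all other edges join consecutive windows. After shortening runs of empty windows, we may assume that the entities lie in $V_1,\dots,V_{J-1}$ with $J\le2N$.

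A few consecutive windows are easy to handle. This reflects the known bound on their clique-width; see [14]. Process their entities in increasing order of $x\bmod Q$, taking lower windows first in case of ties. When an entity of $V_j$ is reached, its processed neighbours are exactly the processed entities of $V_j$ and $V_{j+1}$. So it is enough to record how many entities have received each label in each window. For $r$ windows, this *sweep* finds the largest number of inner edges for every vector of counts in $N^{O(Mr)}$ time, even if some labels are prescribed.

To join such pieces, we need a short list of possible labellings for most windows. We obtain it by repeatedly improving an approximate labelling. The estimation of degrees from exhaustively guessed samples is in the spirit of [4].

Let $\Gamma(v)$ be the closed neighbourhood of $v$. Given a labelling $\tilde\ell$ of $V_{j-1}\cup V_j\cup V_{j+1}$, a *refinement* on $V_j$ is specified by:

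- a positive integer $t\le N$;
- for each label $c$, two sets $S_c^+,S_c^-$ of at most $24M^2$ entities;
- for each pair of labels $a<b$, an integer $\tau_{ab}$.

For $v\in V_j$, put

$$\tilde\varphi_c(v)=|\Gamma(v)\cap\tilde\ell^{-1}(c)|+t\,|\Gamma(v)\cap S_c^+|-t\,|\Gamma(v)\cap S_c^-| .$$

Say that $a$ beats $b$ at $v$ if $\tilde\varphi_a(v)-\tilde\varphi_b(v)\ge\tau_{ab}$, and that $b$ beats $a$ otherwise. The refinement gives $v$ the label that beats all others, or label 1 if there is none. Only $O(N)$ values of each $\tau_{ab}$ matter, so there are $N^{O(1)}$ refinements.

**Proposition 12.** *Let $\ell$ maximize the number of inner edges for its cluster sizes, and let $0<E\le N$. All but at most $M^2$ windows $V_j$ have the following property. If $\tilde\ell$ differs from $\ell$ on at most $E$ entities in each of $V_{j-1},V_j,V_{j+1}$, then some refinement differs from $\ell$ on at most $E/2$ entities of $V_j$.*

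**Proof.** Put $\varphi_c(v)=|\Gamma(v)\cap\ell^{-1}(c)|$ and $\epsilon=E/(2M^2)$. Fix $a<b$, and let $\psi=\varphi_a-\varphi_b$.

Exchanging an entity $u$ of label $a$ with an entity $v$ of label $b$ gains at least $\psi(v)-\psi(u)$ inner edges. So there is $\theta$ such that $\psi\ge\theta$ on label $a$ and $\psi\le\theta$ on label $b$. Call an entity of label $a$ or $b$ *close* if $|\psi-\theta|\le2\epsilon$. Call a window *critical* for $a,b$ if it contains more than $2\epsilon$ close entities of each of these labels.

Suppose two nonconsecutive windows are critical for $a,b$, and let $q=\lfloor2\epsilon\rfloor+1$. Exchange $q$ close entities of label $a$ in one with $q$ close entities of label $b$ in the other. The two sets are cliques with no edge between them. The gain is therefore at least $2q^2-4\epsilon q>0$, a contradiction. So at most two windows are critical for each pair, and at most $M^2$ in all.

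Let $V_j$ be any other window, and take $t=\lceil E/(8M^2)\rceil$. In the three windows, sort by position the entities that have label $c$ under $\ell$ but not under $\tilde\ell$. Put every $t$th one in $S_c^+$. Define $S_c^-$ in the same way, with $\ell$ and $\tilde\ell$ exchanged. Each set has at most $3E/t\le24M^2$ elements.

As $\Gamma(v)$ is an interval of the sorted order, each sample, multiplied by $t$, estimates the corresponding count within $t-1$. Hence $\tilde\varphi_a-\tilde\varphi_b$ is within $4(t-1)\le\epsilon$ of $\psi$ on $V_j$.

If $V_j$ has at most $2\epsilon$ close entities of label $a$, let $a$ beat $b$ when the estimate exceeds $\theta+\epsilon$. Otherwise it has at most $2\epsilon$ close entities of label $b$, and we let $a$ beat $b$ when the estimate is at least $\theta-\epsilon$. In either case, the true label loses this comparison for at most $2\epsilon$ entities. Summing over the pairs gives at most $M^2\epsilon=E/2$ errors. □

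Put $\Lambda=\lfloor\log_2N\rfloor+1$ and $\Delta=M^2\Lambda(2\Lambda+1)+1$. The algorithm is the following.

**Algorithm Univariate Threshold Clique Partitioning (UTCP)**

(a) *Input*

Points $x_1,\dots,x_N$, threshold $Q$ and number of clusters $M$.

(b) *Candidates*

For each $j=0,\dots,J$, start from the constant labelling of $V_{j-\Lambda},\dots,V_{j+\Lambda}$ and perform $\Lambda$ rounds. In each round, apply refinements simultaneously on all remaining windows except the two extreme ones, and then discard those two. Try all choices of refinements. Keep the resulting labellings of $V_j$ as its candidates.

(c) *General step*

A state consists of an index $j$, a candidate for $V_j$, and the number of entities of each label in $V_0\cup\dots\cup V_j$. Its value is the largest number of inner edges found in these windows. Start from the empty window $V_0$, with value zero.

In increasing order of $j$, extend each state to every $j'$ with $j<j'\le\min(j+\Delta,J)$ and every candidate for $V_{j'}$. To do so, sweep $V_j,\dots,V_{j'}$ with both end labellings prescribed, counting the entities and edges of $V_j$ only once.

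(d) *Optimal solution*

Evaluate (1) for each state with $j=J$, and trace back the best one.

**Theorem 13.** *For fixed $M$, algorithm UTCP solves clique partitioning with the threshold dissimilarity, with or without prescribed cluster sizes, in $N^{O(\log^2N)}$ operations. Under ETH, for fixed $M\ge3$, this problem is neither polynomial nor NP-hard.*

**Proof.** Fix a labelling $\ell$ that is optimal for its cluster sizes. Apply Proposition 12 with $E=N/2^i$ for $i=0,\dots,\Lambda-1$. At most $M^2\Lambda$ windows are exceptional for one of these values. So at most $\Delta-1$ windows lie within distance $\Lambda$ of an exceptional one.

For any other window $V_j$, suitable refinements halve the error bound in every round of step (b). The final bound is $N/2^\Lambda<1$, so the restriction of $\ell$ to $V_j$ is a candidate. The same holds trivially for the empty windows $V_0$ and $V_J$. Successive windows with this property are at most $\Delta$ apart. Step (c) therefore attains the value of $\ell$. As every computed value comes from a labelling, the algorithm is correct.

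Step (b) uses $\Lambda^2$ refinements per candidate, so it produces $N^{O(\Lambda^2)}$ candidates. Each sweep takes $N^{O(M\Delta)}$ time. This gives the stated complexity.

Under ETH, Theorem 11 excludes a polynomial algorithm for $M\ge3$. NP-hardness would give a quasi-polynomial algorithm for 3-SAT, which ETH also excludes. □

For the threshold dissimilarity and fixed $M\ge3$, a gap remains between the exponents $\log N/\log\log N$ and $\log^2N$. For $M=2$, the reduction of Section 3 needs intervals of many lengths, and the selectors of Section 4 need a third label. Whether Minimum Bisection of unit interval graphs is polynomial is thus left open.
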